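# Limits of Linearized Sparse Estimation for Overparameterized Output-Error Models

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The sparse estimator of Rojas, Wahlberg and Hjalmarsson searches an ellipsoid around the prediction error estimate. For identifiable models and $N$ samples, any threshold $N\delta_N\to\infty$ with $\delta_N\to0$ recovers the zero parameters. We determine the threshold needed when the zeros come from an overestimated model order. The setting is an output-error model with $k$ spare poles, white Gaussian input and noise, the global prediction error estimate, and the Gauss–Newton ellipsoid. If the poles range over the closed unit disc, the ellipsoid reaches the true sparse parameter only at a threshold $N^{2\zeta+o_p(1)}$. The exponent $\zeta$ is asymptotically uniform on $[0,1]$ for $k=1$, and equals $1$ for $k\ge2$. Hence no rule that selects a point of the ellipsoid with $\delta_N\to0$ finds the zeros with limiting probability above $1/2$ for $k=1$, or above $0$ for $k\ge2$. We also obtain the exact exponent under every vanishing stability margin. For $k=1$, the final refitting step is not $\sqrt N$-consistent even when it is given the true zeros.**

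## I. Introduction

Choosing the order of a rational model is a basic structure selection problem in system identification. It is naturally posed as a sparse estimation problem: one fits a model of generous order and asks which trailing coefficients vanish.

The prediction error cost of such a model is not convex. Rojas, Wahlberg and Hjalmarsson [1], building on SPARSEVA [2], avoid this difficulty by minimizing a weighted $\ell_1$ norm over a confidence ellipsoid and then refitting. Wang and Leng [3] studied a Lagrangian counterpart. The sparseness and Oracle properties in [1] are proved under global identifiability. This excludes overestimating both polynomial orders, since a spare pole can then be cancelled by a spare zero.

There is reason to hope that the assumption can be removed, because order selection by the exact likelihood tolerates non-identifiability. Hannan [4] analyzed the likelihood ratio for an ARMA(1,1) model fitted to white noise, and Dacunha-Castelle and Gassiat [5] treated general orders. Consistency with slowly growing penalties is established for various non-identifiable models in [6], [7].

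An ellipsoid corresponds instead to a Wald statistic. Near a loss of identifiability, Wald sets can have zero worst-case coverage [8], and the statistics have nonstandard limits on compact parameter sets [9]. A Wald statistic can also diverge when an identified parameter is subjected to singular nonlinear restrictions [10]. These results do not say whether a growing threshold recovers linear restrictions at a fixed non-identifiable system, or how fast it must grow.

This paper answers both questions for output-error models with white Gaussian input and noise. With poles confined to $|\lambda|\le1-\eta_N$, $\eta_N\to0$, the critical threshold is a power of $\min\{N,1/\eta_N\}$, and we find its exponent. The lower bound concerns the ellipsoid itself, so it holds for every objective function and every choice of weights.

Two ingredients are classical. The reduction of one spare pole to a stationary Gaussian process goes back to [4], and the logarithmic gain in fit from a spare resonance is an analogue of the periodogram maximum [11]. The main new step is a deterministic inequality, Lemma A.3. It shows that if a sparse model lies in a small ellipsoid, then the fitted poles can be moved inwards with little loss of fit.

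Section II gives the setting and Section III the results. Section IV contains an example and Section V concludes. All proofs are in the Appendices.

### Notation

A power series $h=\sum_{j\ge0}h_jz^j$ is identified with its coefficient sequence. The $\ell_2$ and $\ell_1$ norms are $\|h\|$ and $\|h\|_1$, and $\|h\|_{1,N}:=\sum_{j<N}|h_j|$. We write $A_N\asymp_pB_N$ if both $A_N/B_N$ and $B_N/A_N$ are $O_p(1)$. "Whp" means with probability tending to one as $N\to\infty$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

## II. Problem Statement

Let the data be generated by

$$y_t=G_0(z)u_{t-1}+e_t,\qquad t=1,\dots,N,\tag{1}$$

where $z=q^{-1}$ is the backward shift. The sequences $(u_t)_{t\ge0}$ and $(e_t)$ are independent standard Gaussian white noises, and $u_t=0$ for $t<0$. The system $zG_0=zB_0/F_0$ is stable, has McMillan degree $n\ge1$, and is written in minimal form.

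We fit a model of fixed order $p=n+k$, where $k\ge1$:

$$G_\theta=\frac BF=\frac{b_1+b_2z+\dots+b_pz^{p-1}}{1+f_1z+\dots+f_pz^p},\qquad F=\prod_{i=1}^p(1-\lambda_iz).\tag{2}$$

Here $\theta=(b_1,\dots,b_p,f_1,\dots,f_p)$. The $\lambda_i$, some of which may be zero, are called the poles of $F$. The *order* of $\theta$ is the largest $j$ with $(b_j,f_j)\ne(0,0)$. The subspace

$$\mathcal S:=\{\theta:\ b_j=f_j=0\text{ for all }j>n\}$$

contains exactly one representation of $G_0$, denoted by $\theta_0$.

Fix a deterministic stability margin $\eta_N\ge0$ with $\eta_N\to0$; the choice $\eta_N=0$ is allowed. A pole is *admissible* if $|\lambda|\le1-\eta_N$, and its *memory* is $\min\{N,1/(1-|\lambda|)\}$. Put

$$M:=\min\{N,1/\eta_N\},\qquad \ell:=\ln M .$$

For this model, the method of [1] reads as follows.

1) Let $\hat\theta$, with $\hat G=\hat B/\hat F$, be any measurable global minimizer of $V_N(\theta):=N^{-1}\sum_t(y_t-G_\theta u_{t-1})^2$ over the models with admissible poles. Let $\psi_t$ be the gradient of $G_\theta u_{t-1}$ at $\hat\theta$. The usual estimate of the inverse normalized covariance [12] is the Gauss–Newton matrix $R_N:=N^{-1}\sum_t\psi_t\psi_t^T$.

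2) Minimize a weighted $\ell_1$ norm over

$$\mathcal E_N:=\{\theta\in\mathbb R^{2p}:W_N(\theta)\le N\delta_N\},\qquad W_N(\theta):=N(\theta-\hat\theta)^TR_N(\theta-\hat\theta).\tag{3}$$

3) Obtain $\hat\theta^{RE}$ by minimizing $W_N$ subject to the zeros found in step 2.

The minimum in step 1 exists almost surely for $N\ge p$. Indeed, eliminating $B$ by linear least squares leaves a continuous function on a compact set of denominators.

The *sparseness property* requires that, whp, all zero entries of $\theta_0$ be estimated as zero. Whatever is minimized in step 2, this is possible only if $\mathcal E_N$ meets $\mathcal S$.

*Remark 2.1:* The estimator of [3] minimizes $W_N(\theta)/N+\tau_N\sum_j|\theta_j|/|\hat\theta_j|$. Comparison with $\theta=\hat\theta$ places it in $\mathcal E_N$ with $\delta_N=2p\tau_N$. Our lower bounds on the threshold therefore apply to it when $\tau_N\to0$.

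## III. Theoretical Analysis

The assumptions of Section II hold throughout. Fix $\rho<1$ larger than the moduli of the poles of $F_0$. Let $\mathcal U$ be a compact neighborhood of $\theta_0$ in $\mathcal S$ whose points have order $n$ and poles of modulus at most $\rho$. Let $\hat m$ be the largest memory among the poles of $\hat F$.

### A. Size of the ellipsoid

*Theorem 3.1 (Critical threshold):* Let $W^*$ denote either $W_N(\theta_0)$ or $\min_{\mathcal U}W_N$.

(a) If $k=1$, then $(\ln\hat m)/\ell$ converges in distribution to the uniform law on $[0,1]$, and $W^*\asymp_p\hat m^2\ln\ell$. In particular, $(\ln W^*)/\ell$ is asymptotically uniform on $[0,2]$.

(b) If $k\ge2$, then $(\ln W^*)/\ell\to2$ in probability.

(c) For every $k\ge1$, whp $W_N\ge cN$ on $\mathcal S\setminus\mathcal U$.

In the identifiable case $W_N(\theta_0)$ is asymptotically chi-square. With two spare poles and no margin, it is $N^{2+o_p(1)}$.

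### B. Sparseness

*Corollary 3.1 (Best attainable probability):* Let $\delta_N\to0$ be deterministic, with $\ln(N\delta_N)/\ell\to\gamma\in[0,\infty]$. Then

$$P\{\mathcal E_N\cap\mathcal S\neq\emptyset\}\to\begin{cases}\min\{\gamma/2,\,1\},&k=1,\\ 0,&k\ge2,\ \gamma<2,\\ 1,&k\ge2,\ \gamma>2.\end{cases}\tag{4}$$

The same limits hold for $P\{\theta_0\in\mathcal E_N\}$ and for the probability that the lowest order occurring in $\mathcal E_N$ is $n$.

Thus (4) bounds the success probability of every rule that selects a point of $\mathcal E_N$. For order recovery, the bound is attained by taking a point of lowest order.

*Corollary 3.2 (Failure of every vanishing $\delta_N$):* Let $\eta_N\le1/N$, and let $\delta_N$ be any possibly data-dependent sequence tending to zero in probability. Every estimator $\tilde\theta\in\mathcal E_N$ satisfies

$$\limsup_{N\to\infty}P\{\tilde\theta\in\mathcal S\}\le\begin{cases}1/2,&k=1,\\0,&k\ge2.\end{cases}$$

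For the AIC and BIC choices of [1], $\delta_N=4p/N$ and $\delta_N=2p\ln(N)/N$, the probability tends to zero for every $k\ge1$.

### C. Oracle property

With one spare pole, the ellipsoid may contain a model of the right order. The refitting step fails even then.

*Theorem 3.2 (Failure of refitting):* Let $k=1$. Whp, simultaneously for all zero patterns, every minimizer $\hat\theta^{RE}$ of $W_N$ subject to that pattern satisfies

$$N\|\hat\theta^{RE}-\theta_0\|^2\ge c\,\hat m\ln\ell .$$

Hence $\hat\theta^{RE}$ is not $\sqrt N$-consistent under any rule for choosing the zeros, including the rule that uses the true ones.

### D. Source of the failure

The initial estimate does carry the required information. Replace $\psi_t$ by $\hat F(z)\psi_t$ in $R_N$. Then $W_N$ becomes

$$\widetilde W_N(\theta):=\sum_{t=1}^N\big((B-F\hat G)u_{t-1}\big)^2,$$

which is an equation-error criterion of the kind used in model reduction [13].

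*Proposition 3.1:* If $\delta_N\to0$ and $N\delta_N/\ln N\to\infty$, then whp the set $\{\widetilde W_N\le N\delta_N\}$ contains $\theta_0$ and no point of order less than $n$.

*Remark 3.1:* The exact cost satisfies $N(V_N(\theta_0)-V_N(\hat\theta))=O_p(\ln N)$, by (7) below. The powers of $N$ in Theorem 3.1 are therefore due to the quadratic approximation.

## IV. Example

### A. Preliminaries

Consider the pure delay $y_t=u_{t-1}+e_t$, and suppose that the fit contains a small spurious mode $\alpha/(1-\lambda z)$. Then

$$\Big\|\frac{\alpha}{1-\lambda z}\Big\|^2=\frac{\alpha^2}{1-\lambda^2},\qquad \Big\|\frac{\partial}{\partial\lambda}\frac{\alpha}{1-\lambda z}\Big\|^2=\frac{\alpha^2(1+\lambda^2)}{(1-\lambda^2)^3}.$$

The first quantity measures the effect of deleting the mode. A sparse parameter vector also requires moving $\lambda$ to zero, and the ellipsoid charges for this move according to the second quantity. Their ratio is of order $(1-|\lambda|)^{-2}$. This calculation only illustrates the exponent $2$ and is not used in the proofs.

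### B. Limiting probabilities

The table lists the exact limits (4) for this system.

| Margin $\eta_N$ | $\delta_N$ | $\gamma$ | $p=2$ | $p\ge3$ |
|---|---|---|---|---|
| $0$ | AIC or BIC | $0$ | $0$ | $0$ |
| $0$ | $N^{-1/2}$ | $1/2$ | $1/4$ | $0$ |
| $0$ | $1/\ln N$ | $1$ | $1/2$ | $0$ |
| $1/\ln N$ | BIC | $1$ | $1/2$ | $0$ |
| $(\ln N)^{-1/3}$ | BIC | $3$ | $1$ | $1$ |

For $\eta_N=(\ln N)^{-\beta}$, the BIC ellipsoid contains $\theta_0$ whp if $0<\beta<1/2$. It fails to do so if $\beta>1/2$.

## V. Conclusions

The identifiability assumption of [1] cannot simply be dropped, even for first-order systems. With a vanishing stability margin, reliable order recovery from the ellipsoid needs a threshold of at least $M^{2-o(1)}$. Without a margin, this is incompatible with $\delta_N\to0$.

The results concern the global estimate, the Gauss–Newton matrix and white Gaussian signals. We have not settled the boundary case $\gamma=2$ for $k\ge2$, or the analogue of Theorem 3.2 for $k\ge2$.

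## Appendix A. Auxiliary Results

Let $Th$ be the vector of the first $N$ coefficients of $N^{-1/2}h(z)\sum_{t\ge0}u_tz^t$. By causality and Young's inequality,

$$\|T(gh)\|\le\|g\|_{1,N}\|Th\|.\tag{5}$$

Put $e=(e_1,\dots,e_N)$ and $\Lambda(h):=2\langle e,Th\rangle-\|Th\|^2$. Then

$$NV_N(\theta)=\|e\|^2-\Lambda\big(\sqrt N(G_\theta-G_0)\big),$$

so $\hat d:=\sqrt N(\hat G-G_0)$ maximizes $\Lambda$ among admissible models. The derivative of $G_\theta$ at $\hat\theta$ in the direction $\theta-\hat\theta$ is $(B-F\hat G)/\hat F$. Hence

$$W_N(\theta)=\|Tw_\theta\|^2,\qquad w_\theta:=\sqrt N\,\frac{B-F\hat G}{\hat F},\qquad w_{\theta_0}=-\frac{F_0}{\hat F}\hat d.\tag{6}$$

A *denominator* is a real polynomial $Q=\prod_{i\le K}(1-\lambda_iz)$ together with its list of $K$ poles. Products concatenate the lists, and $K$ is always bounded independently of $N$. We list $p$ poles for $\hat F$, and $n$ poles for $F$ when $\theta\in\mathcal S$. Define

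$$\mathcal V(Q):=\{P/Q:\ P\text{ real},\ \deg P<K\},\qquad Z(Q):=\sup_{h\in\mathcal V(Q),\ \|Th\|\le1}\langle e,Th\rangle .$$

Then $\max_{\mathcal V(Q)}\Lambda=Z(Q)^2$ and $\hat d\in\mathcal V(F_0\hat F)$.

By minimality of $B_0/F_0$, the *Sylvester map* $\theta\mapsto BF_0-B_0F$ is an affine bijection from $\mathcal S$ onto the real polynomials of degree less than $2n$. It vanishes at $\theta_0$.

Let $J=\lceil\log_2M\rceil$. Divide the admissible disc into the regions $2^{-j-1}<1-|\lambda|\le2^{-j}$, for $0\le j<J$, and a last region $1-|\lambda|\le2^{-J}$. Cut region $j$ into $2^j$ equal sectors, called *boxes of level $j$*. Such a box has diameter $O(2^{-j})$, and its points satisfy $\|(1-\lambda z)^{-1}\|_{1,N}\le2^{j+1}$. A *cell* is a choice of one box for each of the $K$ poles.

*Lemma A.1:* If a deterministic family of admissible denominators is covered by $A_N$ cells, then $\sup Z(Q)\le\sqrt{2\ln A_N}+O_p(1)$ over the family.

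*Proof:* Condition on $u$, and fix a cell and $0<\varepsilon\le1$. Split each of its boxes, of level $j$ say, into $O(\varepsilon^{-2})$ parts of diameter at most $\varepsilon2^{-j}$. Suppose that corresponding poles of $Q$ and $Q'$ lie in the same parts. Since

$$\frac{1-\lambda z}{1-\lambda'z}=1+\frac{(\lambda'-\lambda)z}{1-\lambda'z},$$

we have $\|Q/Q'-1\|_{1,N}\le(1+2\varepsilon)^K-1$. By (5),

$$\|T(P/Q')-T(P/Q)\|\le C\varepsilon\|T(P/Q)\|.$$

Each space $T\mathcal V(Q')$ has dimension at most $K$. The union of the unit balls of $T\mathcal V(Q)$ over the cell therefore has $\varepsilon$-covering number at most $(C/\varepsilon)^{3K}$, with $C$ independent of $u$ and of the cell.

Dudley's entropy bound shows that the supremum of $Z$ over the cell has mean at most $C$. By Gaussian concentration, it exceeds $C+x$ with probability at most $e^{-x^2/2}$; see [14] for both facts. A union bound completes the proof. ∎

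Call a pole *outer* if $|\lambda|>\rho$, and *inner* otherwise. There are $O(M)$ boxes, and $O(1)$ of them contain inner poles. Thus

$$\sup_{Q\text{ admissible}}Z(Q)=O_p(\sqrt\ell),\qquad\sup_{Q\text{ without outer poles}}Z(Q)=O_p(1).\tag{7}$$

For $3\le m\le M$, let $\mathcal Q(m)$ consist of the admissible denominators with at most $k$ outer poles, each of memory at most $m$. A real outer pole then has $O(\ln m)$ possible boxes, and a conjugate pair has $O(m)$ possible pairs of boxes. With $\nu:=\lfloor k/2\rfloor$, the family is covered by $O(m^\nu\ln^km)$ cells, so

$$\sup_{\mathcal Q(m)}Z\le(2\nu\ln m+2k\ln\ln m)^{1/2}+O_p(1).\tag{8}$$

*Lemma A.2:*

(a) For large $N$, $\|T\hat d\|\le2Z(F_0\hat F)=O_p(\sqrt\ell)$.

(b) Whp, $n$ poles of $\hat F$ can be matched with those of $F_0$ with errors at most $N^{-c}$. In particular, $F_0\hat F\in\mathcal Q(M)$.

(c) Whp, all $\theta\in\mathcal S$ satisfy $\sqrt N\|\theta-\theta_0\|\le C\big(\widetilde W_N(\theta)^{1/2}+\|T\hat d\|\big)$.

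*Proof:* For large $N$ the true model is admissible. Thus $\Lambda(\hat d)\ge0$, which together with (7) gives (a).

By the law of large numbers, whp $\|TP\|\ge\|P\|/2$ for all polynomials of degree at most $2p$. Since $\|F_0\hat F\|_1\le2^{n+p}$, part (a) and (5) give

$$\|\hat BF_0-B_0\hat F\|=O_p(\sqrt{\ell/N}).$$

Pass to the reversed polynomials $F_0^*(x)=x^nF_0(1/x)$, $B_0^*(x)=x^{n-1}B_0(1/x)$ and $\hat F^*(x)=x^p\hat F(1/x)$. By minimality, $B_0^*$ is invertible modulo $F_0^*$. Hence $\hat F^*$ is within $O_p(\sqrt{\ell/N})$ of a monic multiple of $F_0^*$. The roots of monic polynomials with bounded coefficients are Hölder continuous under optimal matching, which proves (b).

For (c), note that $\widetilde W_N(\theta)=N\|T(B-F\hat G)\|^2$ and

$$BF_0-B_0F=F_0(B-F\hat G)+N^{-1/2}F_0F\hat d .$$

Invertibility of the Sylvester map and (5) give

$$c\sqrt N\|\theta-\theta_0\|\le\widetilde W_N(\theta)^{1/2}+(1+\|\theta-\theta_0\|)\|T\hat d\|.$$

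By (a), the term $\|\theta-\theta_0\|\|T\hat d\|$ can be absorbed into the left side whp. ∎

*Lemma A.3 (Moving the poles inwards):* Let $\theta\in\mathcal U$ and $0\le r<1$, and put $\hat F_r(z):=\hat F(rz)$. There is $d'\in\mathcal V(F_0F\hat F_r)$ with

$$\|T(\hat d-d')\|\le C(1-r)\sqrt{W_N(\theta)},$$

where $C$ depends only on $p$ and $\rho$.

*Proof:* We have

$$\hat d=\sqrt N(G_\theta-G_0)-\sqrt N\,\frac{B\hat F-F\hat B}{F\hat F}.$$

Define $d'$ by replacing $\hat F$ with $\hat F_r$ in the last denominator only. Then

$$\hat d-d'=(\hat F-\hat F_r)\cdot\frac{\hat F}{\hat F_r}\cdot\frac1F\cdot w_\theta .$$

Here $\|\hat F-\hat F_r\|_1\le p2^p(1-r)$ and $\|1/F\|_1\le(1-\rho)^{-n}$. For $|\lambda|\le1$,

$$\Big\|\frac{1-\lambda z}{1-r\lambda z}\Big\|_1=1+\frac{(1-r)|\lambda|}{1-r|\lambda|}\le2,$$

so $\|\hat F/\hat F_r\|_1\le2^p$. Now apply (5) and (6). ∎

Call $h\in\mathcal V(Q)$ *short* if all poles of $Q$ have modulus at most $1-(\ln N)^8/N$. The next lemma is a standard type of Toeplitz concentration bound, cf. [15].

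*Lemma A.4:* For fixed $K$, uniformly over short $h$ and $h'$,

$$\langle Th,Th'\rangle=\langle h,h'\rangle+O_p(\ln^{-2}N)\|h\|\|h'\|.$$

The same holds uniformly over real polynomials of degree less than $D:=\lfloor N/\ln^6N\rfloor$.

*Proof:* For short $h=P/Q$ we have $\|P\|_1\le C\|h\|$. The $j$th coefficient of $1/Q$ has modulus at most $(j+1)^K(1-\ln^8N/N)^j$. For large $N$, the coefficients of $h$ with index at least $D$ thus have $\ell_1$ norm at most $N^{-10}\|h\|$. By (5) and polarization, it suffices to treat $h=h'$ of degree less than $D$.

Put $U_N=\sum_{t<N}u_tz^t$ and $c_j=N^{-1}\sum_{t<N-|j|}u_tu_{t+|j|}$. Then

$$\big|N^{-1}\|U_Nh\|^2-\|h\|^2\big|\le\|h\|^2\sup_\omega|\varphi(\omega)|,\qquad\varphi(\omega):=\sum_{|j|<D}c_je^{ij\omega}-1 .$$

Each $\varphi(\omega)$ is a centered Gaussian quadratic form of variance $O(D/N)$. Its modulus is therefore at most $C\sqrt{D/N}\ln N$, except with probability $N^{-2}$. By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over a grid of $O(D)$ points. Hence $\sup|\varphi|=O_p(\ln^{-2}N)$.

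The coefficients of $U_Nh$ with index at least $N$ involve only the last $D$ inputs. The same grid argument gives

$$0\le N^{-1}\|U_Nh\|^2-\|Th\|^2\le\frac{\|h\|^2}N\sup_\omega\Big|\sum_{t=N-D}^{N-1}u_te^{it\omega}\Big|^2=O_p\Big(\frac{D\ln N}N\Big)\|h\|^2 .$$

This proves the claim. ∎

## Appendix B. Proof of Theorem 3.1(b) and (c)

By (5), $\widetilde W_N(\theta)=\|T(\hat Fw_\theta)\|^2\le4^pW_N(\theta)$. Part (c) now follows from Lemma A.2(a) and (c).

For (b), let $k\ge2$, so that $\nu\ge1$. Fix $0<\varepsilon<1$, and put $m=M^{1-\varepsilon}$ and $r=1-1/m$.

**Step 1: the achieved fit.** Take frequencies $\omega_i$ on a grid of spacing $\ell/m$ in $[\pi/4,3\pi/4]$, and let

$$h_i=\sum_{j\ge0}r^j\cos(j\omega_i)z^j.$$

Each $h_i$ is short and has two admissible poles. Summing geometric series gives $\|h_i\|^2\asymp m$, and $|\langle h_i,h_{i'}\rangle|\le Cm/\ell$ for $i\ne i'$. By Lemma A.4, the unit vectors $x_i=Th_i/\|Th_i\|$ have pairwise inner products that are uniformly $o_p(1)$.

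Split the grid into $\nu$ groups, each of size of order $m/\ell$. Given $u$, suppose that the correlations of the variables $\langle e,x_i\rangle$ are at most $\tau\in(0,1)$. By Slepian's inequality, their maximum over a group stochastically dominates $\sqrt\tau g_0+\sqrt{1-\tau}\max_ig_i$, where the $g_i$ are independent standard normal variables. Since $\tau$ can be taken arbitrarily small, each group contains an index with

$$\langle e,x_i\rangle\ge(1-o_p(1))\sqrt{2\ln m}.$$

Let $d=\sqrt{2\ln m}\sum h_i/\|Th_i\|$, summed over these $\nu$ indices. The model $G_0+d/\sqrt N$ is admissible and has order at most $n+2\nu\le p$. It satisfies $\Lambda(d)\ge(2\nu-o_p(1))\ln m$. Since $\varepsilon$ is arbitrary,

$$\Lambda(\hat d)\ge(2\nu-o_p(1))\,\ell .\tag{9}$$

**Step 2: the lower bound.** Suppose that $W_N(\theta)\le m^2$ for some $\theta\in\mathcal U$. Lemma A.3 gives $d'$ with $\|T(\hat d-d')\|\le C$. By Lemma A.2(b), whp its denominator $F_0F\hat F_r$ lies in $\mathcal Q(m)$. Therefore (8) gives

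$$\Lambda(d')\le\big(2\nu(1-\varepsilon)+o_p(1)\big)\ell .$$

Since $\hat d-d'\in\mathcal V(F_0F\hat F\hat F_r)$, it follows from (7) and Lemma A.2(a) that

$$\Lambda(\hat d)-\Lambda(d')=2\langle e,T(\hat d-d')\rangle+\|Td'\|^2-\|T\hat d\|^2=O_p(\sqrt\ell).$$

These bounds are uniform in $\theta$ and contradict (9) whp. Thus $\min_{\mathcal U}W_N>M^{2-2\varepsilon}$ whp.

**Step 3: the upper bound.** We count the cells needed for those members of $\mathcal Q(M)$ that have two outer poles within distance $M^{-\varepsilon}$.

Members with fewer than $\nu$ non-real outer pairs need $O(M^{\nu-1}\ell^k)$ cells. A member with $\nu$ such pairs has at most one real outer pole. Hence one of its non-real outer poles is within $M^{-\varepsilon}$ of the real axis or of a pole in another pair.

The $M^{-\varepsilon}$-neighborhood of the real axis, or of any given box, meets $O(1+2^jM^{-\varepsilon})$ boxes of level $j$. It therefore meets $O(M^{1-\varepsilon})$ boxes in all. In total, $O(M^{\nu-\varepsilon}\ell^k)$ cells suffice.

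By Lemma A.1, $Z^2\le(2\nu-2\varepsilon+o_p(1))\ell$ on this family. In view of (9), whp the outer poles of $\hat F$ are $M^{-\varepsilon}$-separated. Partial fractions over these poles give

$$\prod_i\frac1{1-\lambda_iz}=\sum_i\frac{\alpha_i}{1-\lambda_iz},\qquad|\alpha_i|=\prod_{j\ne i}\frac{|\lambda_i|}{|\lambda_i-\lambda_j|}\le M^{k\varepsilon}.$$

Hence $\|1/\hat F\|_{1,N}\le CM^{1+k\varepsilon}$. By (5), (6) and Lemma A.2(a),

$$W_N(\theta_0)=O_p(M^{2+2k\varepsilon}\ell).$$

Since $\min_{\mathcal U}W_N\le W_N(\theta_0)$ and $\varepsilon$ is arbitrary, (b) follows. ∎

## Appendix C. Proof of Theorem 3.1(a)

Let $k=1$ and define

$$\kappa_s:=\frac{\operatorname{sech}s}{1-z\tanh s},\qquad I:=\{s:\sqrt\ell\le|s|\le\ell/2-\sqrt\ell\}.$$

Then $\langle\kappa_s,\kappa_t\rangle=\operatorname{sech}(s-t)$, so $\|\kappa_s\|=\|\partial_s\kappa_s\|=1$. Also,

$$\tfrac12e^{2|s|}\le(1-|\tanh s|)^{-1}\le e^{2|s|}.\tag{10}$$

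For $s\in I$ and large $N$, the right side is at most $Me^{-2\sqrt\ell}\le Ne^{-2\sqrt{\ln N}}$. Thus $\kappa_s$ is short and its pole is admissible.

**Step 1: a stationary process.** Let $T_D$ be the restriction of $T$ to polynomials of degree less than $D$, and let $\Gamma=T_D^TT_D$. This matrix is invertible because $u_0\ne0$ almost surely. Given $u$, the vector $\Gamma^{-1/2}T_D^Te$ is standard normal. Extend it by independent standard normal variables to an infinite sequence $\xi$.

The process $X(s):=\sum_j\xi_j(\kappa_s)_j$ is stationary and Gaussian, with covariance $\operatorname{sech}s$. We claim that

$$\sup_{s\in I}|\langle e,T\kappa_s\rangle-X(s)|=O_p(1/\ell).\tag{11}$$

The coefficients with $j\ge D$ contribute $o_p(N^{-1})$, since $|(\kappa_s)_j|\le(1-\ln^8N/N)^j$ on $I$. The remaining difference is

$$Y(s)=\langle\xi,(\Gamma^{1/2}-\mathrm{Id})\kappa_s^D\rangle,$$

where $\kappa_s^D$ is the truncation of $\kappa_s$. Given $u$, both $Y(s)$ and $Y'(s)$ have variance at most $\|\Gamma-\mathrm{Id}\|_{\rm op}^2$, which is $O_p(\ln^{-4}N)$ by Lemma A.4. The inequality $\sup Y^2\le C\int(Y^2+Y'^2)$ on $[-\ell/2,\ell/2]$ proves (11).

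We use the following extreme value theorem [16, Chs. 9 and 11]. Let $X$ be a continuous centered stationary Gaussian process whose covariance is $1-s^2/2+o(s^2)$ at zero and $o(1/\ln s)$ at infinity. Let $A_1,A_2$ be disjoint finite unions of bounded intervals, with positive lengths $|A_1|,|A_2|$. As $\ell\to\infty$, the variables $\max_{\ell A_i}X^2-2\ln\ell$ converge jointly to independent variables with distribution functions $\exp(-|A_i|e^{-x/2}/\pi)$.

The two limits are almost surely distinct, and the first is the larger with probability $|A_1|/(|A_1|+|A_2|)$. It follows that the maximum over $[-\ell/2,\ell/2]$ is attained in $I$ whp, and that

$$\max_IX^2=2\ln\ell+O_p(1).$$

Splitting at $|s|=t\ell/2$, for $0<t<1$, also shows that for any random $\hat s\in I$,

$$X(\hat s)^2\ge\max_IX^2-o_p(1)\quad\Longrightarrow\quad2|\hat s|/\ell\xrightarrow{d}\text{Uniform}[0,1].\tag{12}$$

**Step 2: expansion of the fit.** Call $g=P/Q\in\mathcal V(Q)$ *inner* if $Q$ has only inner poles. Such a $g$ satisfies $\|g\|_1\le C\|P\|_1\le C\|g\|$. Hence

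$$|\langle\kappa_s,g\rangle|\le C\operatorname{sech}(s)\|g\|\qquad\text{for all }s.\tag{13}$$

Let $F_1$ have $n$ inner poles and satisfy $\|F_1-F_0\|_1\le N^{-c}$. Consider $d=a\kappa_s+g$, with $s\in I$ and $g\in\mathcal V(F_0F_1)$. By (13) and Lemma A.4,

$$\|Td\|^2=(1+O_p(1/\ell))(a^2+\|g\|^2).$$

Put $g'=gF_1/F_0\in\mathcal V(F_0^2)$. By (5), $\|T(g-g')\|\le CN^{-c}\|Tg\|$. Since $g-g'$ is inner, (7) gives $\langle e,T(g-g')\rangle=O_p(N^{-c})\|Tg\|$. Combining these facts with (11) yields, uniformly over all such $d$,

$$\Lambda(d)=2aX(s)-a^2+\Lambda(g')+O_p(1/\ell)(1+\|Td\|^2).\tag{14}$$

Let $P_*/F_0^2$ maximize $\Lambda$ on $\mathcal V(F_0^2)$, with maximum $\chi$. By (7) and Lemma A.4, both $\chi$ and $\|P_*\|$ are $O_p(1)$. The Sylvester map gives $\theta\in\mathcal S$ with

$$\theta-\theta_0=O_p(N^{-1/2}),\qquad\sqrt N(G_\theta-G_0)=P_*/(F_0F).$$

If $s_*$ maximizes $X^2$ on $I$, then $G_\theta+N^{-1/2}X(s_*)\kappa_{s_*}$ is whp an admissible model of order at most $n+1$. By (14),

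$$\Lambda(\hat d)\ge\max_IX^2+\chi-o_p(1)=2\ln\ell+O_p(1).\tag{15}$$

**Step 3: the spare pole.** A member of $\mathcal Q(M)$ has at most one outer pole, which must be real. By (10), the members with no pole in $\tanh I$ are covered by $O(\sqrt\ell)$ cells. Lemma A.1 bounds $Z^2$ on this family by $(1+o_p(1))\ln\ell$. Thus (15) and Lemma A.2(b) show that, whp,

$$\hat F=F_1(1-\hat\lambda z),\qquad\hat\lambda=\tanh\hat s,\qquad\hat s\in I,$$

with $F_1$ as in Step 2. In particular, $\hat m=1/(1-|\hat\lambda|)\to\infty$ in probability.

By partial fractions, $\hat d=\hat a\kappa_{\hat s}+g$ with $g\in\mathcal V(F_0F_1)$. By (8) and Lemma A.2, $\|T\hat d\|^2=O_p(\ln\ell)$. Hence (14) gives

$$\Lambda(\hat d)\le X(\hat s)^2-(\hat a-X(\hat s))^2+\chi+o_p(1).$$

Comparison with (15) shows that $\hat s$ satisfies the hypothesis of (12), and that $\hat a=X(\hat s)+o_p(1)$. By (10), $(\ln\hat m)/\ell$ is asymptotically uniform. Moreover,

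$$\hat a^2=(2+o_p(1))\ln\ell,\qquad\|g\|=O_p(|\hat a|).\tag{16}$$

**Step 4: the Wald statistic.** Since $\|F_0/\hat F\|_1\le C\hat m$, equations (5) and (6) give $W_N(\theta_0)=O_p(\hat m^2\ln\ell)$.

For the converse, let $\theta\in\mathcal U$ and apply Lemma A.3 with $r=|\hat\lambda|$. The resulting $d'$ has the form $a'\kappa_{s'}$ plus an inner term, where $\tanh s'=\hat\lambda|\hat\lambda|$. As $|\hat\lambda|\to1$,

$$\langle\kappa_{\hat s},\kappa_{s'}\rangle=\frac{\sqrt{(1-\hat\lambda^2)(1-\hat\lambda^4)}}{1-|\hat\lambda|^3}\to\frac{2\sqrt2}3 .$$

So the distance from $\kappa_{\hat s}$ to the line through $\kappa_{s'}$ tends to $1/3$. By (13), the plane spanned by these two vectors is asymptotically orthogonal to all inner terms, uniformly. Lemma A.4 then gives $\|T(\hat d-d')\|\ge|\hat a|/4$ whp, for all $\theta\in\mathcal U$.

Since $1-r=1/\hat m$, Lemma A.3 yields $\min_{\mathcal U}W_N\ge c\,\hat m^2\hat a^2$. Together with (16), this proves (a). ∎

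## Appendix D. Remaining Proofs

*Proof of Corollary 3.1:* By Theorem 3.1(c) and $\delta_N\to0$, whp $\mathcal E_N\cap\mathcal S\subset\mathcal U$. In particular, whp $\mathcal E_N$ contains no point of order less than $n$. Up to events of vanishing probability, each of the three events is therefore

$$\{(\ln W^*)/\ell\le\ln(N\delta_N)/\ell\}$$

for one of the two choices of $W^*$. Apply Theorem 3.1(a) and (b). ∎

*Proof of Corollary 3.2:* Here $M=N$. Choose a deterministic $\bar\delta_N\to0$ with $\bar\delta_N\ge1/\ln N$ and $\delta_N\le\bar\delta_N$ whp. Corollary 3.1 applies to $\bar\delta_N$ with $\gamma=1$. The AIC and BIC choices have $\gamma=0$. ∎

*Proof of Theorem 3.2:* We use the notation of Appendix C and write $\kappa=\kappa_{\hat s}$. Whp $\hat m\le N/\ln^8N$, so that $\hat m\ln\ell\le N$ and $\hat m\hat a^2\le N$. If the pattern sets a nonzero entry of $\theta_0$ to zero, the error is at least a constant and the claim follows.

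Otherwise, fix $j<n$ such that the entry $b_{j+1}$ of $\theta_0$ is nonzero. This coordinate is free in the refit, and its normal equation is

$$\langle Tw_{\hat\theta^{RE}},Tx\rangle=0,\qquad x:=z^j/\hat F.\tag{17}$$

By partial fractions, $x$ is the sum of an inner term of norm $O(1)$ and

$$\frac{\hat\lambda^{-j}}{F_1(1/\hat\lambda)}\cdot\frac1{1-\hat\lambda z}.$$

The first factor is bounded away from zero and infinity in modulus. Hence $x/\|x\|=\pm\kappa+o_p(1)$ in norm.

We have $\|\kappa/(1-\hat\lambda z)\|\le\hat m$ and $\|g/(1-\hat\lambda z)\|\le C\|g\|\sqrt{\hat m}$. Thus (6), (16) and $\|F_0/F_1-1\|_1\le CN^{-c}$ give, in norm,

$$w_{\theta_0}=-\frac{\hat a\kappa}{1-\hat\lambda z}+o_p(|\hat a|\hat m).$$

Furthermore,

$$\Big\langle\frac\kappa{1-\hat\lambda z},\kappa\Big\rangle=\frac1{1-\hat\lambda^2}\ge\frac{\hat m}2.$$

Both $w_{\theta_0}$ and $x$ are short. By (17) and Lemma A.4, whp

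$$\|T(w_{\hat\theta^{RE}}-w_{\theta_0})\|\ge\frac{|\langle Tw_{\theta_0},Tx\rangle|}{\|Tx\|}\ge\frac{|\hat a|\hat m}3.\tag{18}$$

Let $\Delta=\hat\theta^{RE}-\theta_0$, with polynomial increments $\Delta B$ and $\Delta F$. By (6),

$$w_{\hat\theta^{RE}}-w_{\theta_0}=\sqrt N\,\frac{\Delta B-\Delta F\,G_0}{\hat F}+\frac{\Delta F}{F_0}w_{\theta_0}.$$

Lemma A.4 gives $\|T(1/\hat F)\|\le C\sqrt{\hat m}$ and $\|Tw_{\theta_0}\|\le C|\hat a|\hat m$ whp. By (5), the left side of (18) is therefore at most

$$C\|\Delta\|\big(\sqrt{N\hat m}+|\hat a|\hat m\big)\le C\|\Delta\|\sqrt{N\hat m}.$$

Thus $N\|\Delta\|^2\ge c\,\hat m\hat a^2$, and (16) gives the claim. None of the events used depends on the pattern. ∎

*Proof of Proposition 3.1:* By Lemma A.2(a), $\widetilde W_N(\theta_0)=\|T(F_0\hat d)\|^2=O_p(\ln N)$. Points of order less than $n$ lie in $\mathcal S\setminus\mathcal U$, where whp $\widetilde W_N\ge cN$ by Lemma A.2(c). ∎
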